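# The penalized Ising model has no translation invariant summable potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized Ising model charges γ/a for every connected component of a equally coloured pixels. Its conditional probabilities are positive, continuous and translation invariant. It is shown that for every β and every γ ≠ 0 the model is nevertheless not a Gibbs field for any translation invariant absolutely summable potential. More generally, for the penalty γa^(−α), α > 0, on the lattice of dimension d ≥ 2, with diagonal neighbours counted as connected, such a potential exists if and only if α > d − 1. For α ≤ d − 1, nonstationary potentials with uniformly bounded norms are excluded too. The least norm needed on a cube of side N with white boundary condition is then determined up to a factor of order √(log N).

**Keywords:** Gibbs potential, Ising model, Kozlov's theorem, Markov connected component field, Markov approximation, quasilocality.

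## 1 Introduction

The penalized Ising model is one of the Markov connected component fields of Møller & Waagepetersen (1998). It was proposed as a prior for binary images, and it adds to the Ising energy a term γ/a(K) for each component K of constant colour and area a(K). Waagepetersen (n.d.) treats its extension to the infinite lattice as a Gibbs distribution and proves phase transition. For computations he replaces it by Markov random fields in which only components below a fixed size are penalized.

This raises the question of whether the model is a Gibbs field in the standard sense of Georgii (1988), that is, whether it has a translation invariant, absolutely summable potential. The obvious potential, with one term for each possible component, is not summable. This proves nothing, since the terms may be regrouped in many ways.

General theory comes close to a positive answer. Kozlov (1974) showed that positive and continuous conditional probabilities always come from a potential which is summable at each pixel, but his potential is not translation invariant. Sullivan (1973) obtained invariance at the price of a weaker kind of summability. Whether both can be had was open for decades (see van Enter, Fernández & Sokal, 1993, section 2.4.9), until Barbieri, Gómez, Marcus, Meyerovitch & Taati (2021) proved that a counterexample exists on $\{0,1\}^{\mathbf Z}$. Their proof rests on the open mapping theorem and a probabilistic argument, and the explicit examples in their paper have forbidden configurations. Other fields with cluster weights, such as the fuzzy Potts model, can fail to be Gibbs fields because their conditional probabilities are discontinuous (Häggström, 2003). That obstruction is absent here.

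It is shown below that the penalized Ising model is itself a counterexample, however weak the penalty. The phenomenon thus occurs in a model with a closed formula and no forbidden configurations, which was fitted to data long before the question was settled. The conclusion is also stronger than that stated by Barbieri et al., since it excludes every potential with uniformly bounded norms, invariant or not. Among the penalties $\gamma a^{-\alpha}$ on $\mathbf Z^d$, $d\ge2$, an invariant summable potential exists precisely when $\alpha>d-1$. The original model, with $d=2$ and $\alpha=1$, is the borderline case.

Section 3 contains the precise statements and the construction of a potential for $\alpha>d-1$. In section 4 two random images are constructed which have different expected energies but look almost the same on every sparse set of pixels. Section 5 turns this into a lower bound for all potentials, and applies it to the Markov approximations.

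Several ideas are borrowed. Testing a potential against configurations with nearly equal local statistics is the approach of Barbieri et al. Hiding defects at random positions on parallel lines was used by Berman, Murzabulatov, Raskhodnikova & Ristache (2023) in a lower bound for testing connectedness. Hiding a bit as a parity is standard in secret sharing, see e.g. Bogdanov, Ishai, Viola & Williamson (2016). The appendix is a discrete relative of the estimates of Davie (2007) for averages along random curves.

## 2 Definitions

Let $d\ge2$. Two pixels $i,j\in\mathbf Z^d$ are neighbours if $\|i-j\|_\infty=1$. For $d=2$ this is the second order relation. For $A\subseteq\mathbf Z^d$, let $\bar A$ consist of $A$ and its neighbours. An image is an element $x\in\{0,1\}^{\mathbf Z^d}$, where 0 is white and 1 is black.

Let $\mathcal K(x)$ be the set of *finite* maximal connected components of constant colour, and put $a(K)=|K|$. Whether a given set $K$ belongs to $\mathcal K(x)$ is decided by $x_{\bar K}$.

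Let $\beta\in\mathbf R$, and let $g$ be a real function with $g(a)\to0$ as $a\to\infty$. For finite $\Lambda$, let $U_\Lambda(x)$ count the pairs of neighbours which meet $\Lambda$ and have different colours. (Nothing below changes if $U_\Lambda$ counts only nearest neighbour pairs.) The model is specified by

$$p_\Lambda(x_\Lambda\,|\,x_{\Lambda^c})\propto e^{-H_\Lambda(x)},\qquad H_\Lambda(x)=\beta U_\Lambda(x)+\sum_{K\in\mathcal K(x):\,K\cap\bar\Lambda\ne\emptyset}g(a(K)).\tag{1}$$

The penalized Ising model has $d=2$ and $g(a)=\gamma/a$.

If $x$ and $x'$ agree within distance $R$ of $\bar\Lambda$, they have the same components of area at most $R$ meeting $\bar\Lambda$. Hence

$$|H_\Lambda(x)-H_\Lambda(x')|\le2|\bar\Lambda|\sup_{a>R}|g(a)|.$$

The probabilities (1) are therefore continuous as well as positive and translation invariant. Random fields with these conditional probabilities exist by compactness.

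A *potential* is a family $\Phi$ of functions $\Phi_A:\{0,1\}^A\to\mathbf R$, indexed by the finite nonempty sets $A$, such that

$$\|\Phi\|_i=\sum_{A\ni i}\|\Phi_A\|_\infty<\infty\quad\text{for every } i.$$

Absolute summability is thus part of the definition. If $\Phi$ is translation invariant, the common value of the $\|\Phi\|_i$ is its norm. A random field is a Gibbs field for $\Phi$ if its conditional probabilities on each finite $\Lambda$ are proportional to $\exp(-\sum_{A\cap\Lambda\neq\emptyset}\Phi_A(x_A))$.

For an image with finitely many black pixels, put

$$H(x)=\beta U(x)+\sum_{K\in\mathcal K(x)}g(a(K)),\qquad U=U_{\mathbf Z^d}.$$

On $\Lambda_N=\{0,\dots,N-1\}^d$ with white boundary condition, (1) is proportional to $e^{-H(x)}$. Define

$$\kappa_N=\inf\ N^{-d}\sum_{A\subseteq\Lambda_N}|A|\,\|\Phi_A\|_\infty ,$$

where the infimum is over all families satisfying

$$H(x)=\text{constant}+\sum_{\emptyset\ne A\subseteq\Lambda_N}\Phi_A(x_A)\quad\text{for all $x$ which are white outside }\Lambda_N.\tag{2}$$

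This is the least average norm with which the finite lattice model can be written in Gibbs form.

**Lemma 1** *If a random field has the conditional probabilities (1) and is a Gibbs field for $\Phi$, then $\kappa_N\le N^{-d}\sum_{i\in\Lambda_N}\|\Phi\|_i$.*

*Proof:* By (1) every cylinder set has positive probability. The two versions of the conditional probabilities on $\Lambda_N$ are continuous and agree almost surely, so they agree for every boundary condition. Take the white one, and collect the terms $\Phi_A$ which have the same intersection $A\cap\Lambda_N$. This gives a representation (2), and the bound follows from the triangle inequality. □

## 3 Gibbs representation

In both theorems $d\ge2$, $\beta\in\mathbf R$, and $g(a)=\gamma a^{-\alpha}$ with $\gamma\ne0$ and $\alpha>0$.

**Theorem 1** *For any random field $X$ with the conditional probabilities (1), the following are equivalent.*

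*(i) $X$ is a Gibbs field for a translation invariant potential.*

*(ii) $X$ is a Gibbs field for a potential with $\sup_i\|\Phi\|_i<\infty$.*

*(iii) $\alpha>d-1$.*

*In particular, (i) and (ii) fail for the penalized Ising model.*

**Theorem 2** *Let $b_N=\log N$ if $\alpha=d-1$, and $b_N=N^{d-1-\alpha}$ if $\alpha<d-1$. There are positive constants $c_1,c_2$, depending on $d,\alpha,\beta,\gamma$, such that for all large $N$,*

$$c_1\frac{b_N}{\sqrt{\log N}}\le\kappa_N\le c_2\,b_N .$$

The existence part comes from sharing the penalty of each component among the cubes of a suitable size which contain it. Put $g_k=\max\{|g(a)|:2^k\le a<2^{k+1}\}$.

**Proposition 1** *For any $g$ with $\sum_{k\ge0}2^{k(d-1)}g_k<\infty$, the probabilities (1) are given by a translation invariant potential of norm at most*

$$3^d|\beta|+8^d\sum_{k\ge0}2^{k(d-1)}g_k .$$

*Proof:* The Ising term is a pair potential of norm at most $3^d|\beta|$.

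Call a cube of side $2^{k+2}$ a $k$-cube. If $K$ is connected and $2^k\le a(K)<2^{k+1}$, then $\bar K$ fits in a cube of side $2^{k+1}+1$. The number $\nu(K)$ of $k$-cubes containing $\bar K$ is therefore at least $2^{(k+1)d}$. For a $k$-cube $Q$ let

$$\Phi_Q(x_Q)=\sum_{\substack{K\in\mathcal K(x):\ \bar K\subseteq Q,\\ 2^k\le a(K)<2^{k+1}}}\frac{g(a(K))}{\nu(K)} .$$

The sum depends only on $x_Q$ and has at most $2^{(k+2)d-k}$ terms, so $\|\Phi_Q\|_\infty\le2^{d-k}g_k$. Each pixel lies in $2^{(k+2)d}$ $k$-cubes, which gives the bound on the norm.

A change of $x$ inside $\Lambda$ can create or destroy a component $K$ only if $\bar K$ meets $\Lambda$. In that case all $\nu(K)$ cubes meet $\Lambda$. The potential thus gives the same energy differences as $H_\Lambda$. □

This proves (iii)⇒(i), and (i)⇒(ii) is trivial.

For the upper bound in Theorem 2, use the pair terms and the $k$-cubes with $2^k\le N$, intersected with $\Lambda_N$. The remaining finite components lie in $\Lambda_N$ and have area greater than $N$, so there are at most $N^{d-1}$ of them. Their total penalty is a single term $\Phi_{\Lambda_N}$ bounded by $|\gamma|N^{d-1-\alpha}$. Altogether $\kappa_N\le c_2b_N$.

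## 4 Two random images which are hard to distinguish

From now on $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line. Let

$$n=4^J,\qquad L=\lceil18\sqrt{dJ}\,\rceil,\qquad w=3L+6,\qquad p=\frac{L^2}{64n},\qquad I_n=\{0,\dots,n-1\}.$$

Here $J\ge J_0$, where $J_0=J_0(d)\ge1$ is chosen so that $w\le n$ and $p\le1/2$ for all such $J$.

The images consist of long black threads on a white background, arranged in bands of $L$ threads. In each band every second thread is cut at a left gate, and every second thread is cut at a right gate. The penalty depends on whether the same threads are cut twice. Between the gates the threads change places at a few random positions, so that this cannot be decided without inspecting most of the length of the band.

### 4.1 A random displacement

A straight band could be inspected along a single line of pixels. The bands are therefore bent along a random curve, which a sparse set is unlikely to follow. The following lemma is proved in the appendix.

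**Lemma 2** *There are nonrandom integers $0\le\pi(0)<\dots<\pi(n-1)<5n$ and a random function $h:I_n\to I_n^{d-1}$ with*

$$\|h(t+1)-h(t)\|_\infty\le\pi(t+1)-\pi(t),\tag{3}$$

*such that for every finite $B\subseteq I_n\times\mathbf Z^{d-1}$,*

$$P\Big(\exists\,y\in I_n^{d-1}:\ \#\{t:(t,h(t)+y)\in B\}>n/2\Big)\le C\big(|B|/n^d\big)^2.\tag{4}$$

### 4.2 The construction

Write pixels as $(r,z)\in\mathbf Z\times\mathbf Z^{d-1}$, call $\{r\}\times\mathbf Z^{d-1}$ column $r$, and let $e=(1,0,\dots,0)\in\mathbf Z^{d-1}$. For $s=0,\dots,15n+1$, *slab* $s$ consists of the columns $4s,\dots,4s+3$. The slabs $5n$ and $10n+1$ are the left and right *gates*. They divide the other slabs into three runs of $5n$ slabs each.

The slabs $s_t=5n+1+\pi(t)$, $t\in I_n$, lie in the middle run and are called *active*. By (3), a fixed interpolation rule gives values $\bar h(s)\in I_n^{d-1}$ for all slabs, with $\bar h(s_t)=h(t)$ and $\|\bar h(s+1)-\bar h(s)\|_\infty\le1$.

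The bands are indexed by the set $Y$ of those $y\in I_n^{d-1}$ whose first coordinate is divisible by $w$ and whose other coordinates are divisible by 3. Since $w\le4L$,

$$c\,n^{d-1}/L\le|Y|\le n^{d-1}.\tag{5}$$

Each band $y$ has two labels $\sigma_y,\tau_y$, uniform on $\{0,1\}$, and a slope $\xi_{y,s}$ in each slab. The slope is 0 unless the slab is active. In an active slab it equals $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$. Under the reference distribution $P$, the labels, the slopes and $h$ are all independent.

The image $X$ is obtained from the white image in two steps.

1. For each band $y$, each slab $s$ and each *level* $j=1,\dots,L$, colour black the *stroke*
$$\big\{\big(4s+r,\ \bar h(s)+y+(3j+r\xi_{y,s})e\big):r=0,1,2,3\big\}.$$
2. In each band $y$, erase the strokes with $j\equiv\sigma_y \pmod 2$ in the left gate and those with $j\equiv\tau_y\pmod 2$ in the right gate.

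```
. . . . . . . # . . . .
. . . . . . # . . . . .
. . . . . # . . . . . .
# # # # # . . # # # # #
. . . . . . # . . . . .
. . . . . # . . . . . .
# # # # # . . . # # # #
```

Figure 1: Three slabs of one band with slopes 0, 1, 0, drawn with two levels and constant $\bar h$.

The offsets $3j+r\xi_{y,s}$ lie in $[0,w-3]$. Consequently,

$$\text{two black pixels in the same column are at distance at least 3.}\tag{6}$$

Every white pixel thus has a white neighbour in the next column, so there are no finite white components. A stroke moves by at most one unit per column, so (6) also shows that different strokes in the same slab do not touch.

The stroke $(y,s,j)$ ends at the transversal position $\bar h(s)+y+3(j+\xi_{y,s})e$. The stroke $(y',s+1,j')$ begins at $\bar h(s+1)+y'+3j'e$. Apart from the $\bar h$ terms, which differ by at most 1, all coordinates are multiples of 3. The two strokes therefore touch exactly when

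$$y+3(j+\xi_{y,s})e=y'+3j'e.$$

Since $3L<w$, this means $y'=y$ and $j'=j+\xi_{y,s}$.

After step 1 the black components are accordingly *threads*: sequences of strokes in consecutive slabs of one band. The level of a thread changes by the slope in each slab, and the thread ends if its level would leave $\{1,\dots,L\}$. See Figure 1.

Finally put

$$\chi_y=(-1)^{\sigma_y+\tau_y+\sum_s\xi_{y,s}},$$

and let $P^\pm$ have density $\prod_{y\in Y}(1\pm\chi_y)$ with respect to $P$. Under $P^\pm$ the distribution of $h$ is unchanged, and the variables of different bands are independent of each other and of $h$. Let $X^+$ and $X^-$ be distributed as $X$ under $P^+$ and $P^-$, respectively.

### 4.3 The expected energies

Define the second difference

$$D(n)=g(20n)-2g(40n+4)+g(60n+8).$$

**Lemma 3** $\;|EH(X^+)-EH(X^-)|\ge c\,n^{d-1}|D(n)|$.

*Proof:* If all the labels $\sigma_y$ are summed out, then $P^+$ and $P^-$ coincide. The same holds for the labels $\tau_y$. A pair of neighbours cannot meet both gates, so its colours have the same distribution in $X^+$ and $X^-$. Hence $EU(X^+)=EU(X^-)$.

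Let $G_y$ be the total penalty of the black components in band $y$. It follows that

$$EH(X^+)-EH(X^-)=2\sum_{y\in Y}E_P(\chi_yG_y).$$

Fix a band and condition on its slopes. Then $G_y$ is a sum of contributions from the threads. If a thread does not meet both gates, its contribution depends on at most one label. Its product with $\chi_y$ then has mean zero.

A thread which meets both gates runs through all the slabs. Let $j$ and $j'=j+\sum_s\xi_{y,s}$ be its levels at the gates, so that $\chi_y=(-1)^{\sigma_y+j}(-1)^{\tau_y+j'}$. The possibilities are as follows.

| number of cuts | probability | $\chi_y$ | contribution |
|---|---|---|---|
| 2 | 1/4 | $+1$ | $3g(20n)$ |
| 1 | 1/2 | $-1$ | $g(20n)+g(40n+4)$ |
| 0 | 1/4 | $+1$ | $g(60n+8)$ |

Each such thread therefore adds $D(n)/4$ to the conditional mean of $\chi_yG_y$. If $M$ is the number of these threads, then $E_P(\chi_yG_y)=D(n)E_PM/4$.

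Let $W$ be the largest absolute value of a partial sum of the slopes. Every thread starting at a level $j$ with $W<j\le L-W$ reaches the right gate, so $M\ge L-2W$. Doob's $L^2$ inequality gives $E_PW\le2\sqrt{pn}=L/4$. Thus $E_PM\ge L/2$, and the lemma follows from (5). □

### 4.4 The marginal distributions

Let $d_{TV}$ denote the total variation distance between distributions, and put $\lambda_J=n^d/\sqrt J$.

**Lemma 4** *For every finite set $A$ of pixels, $\;d_{TV}(X^+_A,X^-_A)\le C\,(|A|/\lambda_J)^2$.*

*Proof:* Assume $A\ne\emptyset$. Let $B$ be the set of $(t,z)\in I_n\times\mathbf Z^{d-1}$ for which $A$ meets the window

$$V(t,z)=\{(4s_t+r,\ z+le):0\le r\le3,\ 0\le l<w\}.$$

A pixel lies in at most $w$ windows, so $|B|\le w|A|$.

Condition on $h$, and let $T_y=\{t:(t,h(t)+y)\in B\}$. Whatever their slope, the strokes of band $y$ in slab $s_t$ lie in $V(t,h(t)+y)$. Therefore $X_A$ is a function of the vectors

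$$O_y=\big(\sigma_y,\tau_y,(\xi_{y,s_t})_{t\in T_y}\big),\qquad y\in Y.$$

These vectors are independent under both $P^+$ and $P^-$. The distribution of $O_y$ under $P^\pm$ has density $1\pm E_P(\chi_y|O_y)$ with respect to its distribution under $P$. Each active slope which is not part of $O_y$ contributes a factor $E_P(-1)^\xi=1-2p$ to this conditional mean. The distance between the two distributions of $O_y$ is thus

$$E_P\big|E_P(\chi_y|O_y)\big|=(1-2p)^{n-|T_y|}.$$

Suppose that $|T_y|\le n/2$ for all $y\in Y$. The conditional distance between $X_A^+$ and $X_A^-$ is then at most

$$|Y|e^{-pn}\le n^{d-1}e^{-5dJ}\le n^{-2d}.$$

By (4), the remaining values of $h$ have probability at most $C(w|A|/n^d)^2$. Since $w^2\le CJ$ and $|A|\ge1$, the sum of the two bounds is at most $CJ|A|^2/n^{2d}$. □

## 5 A lower bound for the norm

When $\alpha=d-1$ no single value of $n$ gives a contradiction. The exponent 2 in Lemma 4 makes it possible to add the contributions from all scales.

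**Proposition 2** *For every $\beta$, $g$ and $N$,*

$$\kappa_N\ge c\sum_{J\ge J_0:\ 64\cdot4^J\le N}\frac{4^{J(d-1)}\,|D(4^J)|}{\sqrt J}.\tag{7}$$

*Proof:* Fix a representation (2) and a $J$ occurring in the sum. The black pixels of $X^\pm$ lie in $[0,63n)\times[0,3n)^{d-1}$. The lattice $\Lambda_N$ contains a regular array of

$$\lfloor N/(64n)\rfloor^d\ge\big(N/(128n)\big)^d$$

disjoint cubes of side $64n$. Let $Z^\pm$ be the image with an independent translated copy of $X^\pm$ in each of these cubes, and white elsewhere.

Black pixels from different copies are not neighbours. Property (6) still holds, so there are no finite white components. The energy is therefore additive over the copies, and Lemma 3 gives

$$|EH(Z^+)-EH(Z^-)|\ge c\,N^d|D(n)|/n.$$

Apply Lemma 4 in each cube $Q$, and use independence together with $\sum_Q|A\cap Q|^2\le|A|^2$. This gives

$$d_{TV}(Z^+_A,Z^-_A)\le C\min\{1,|A|^2/\lambda_J^2\}.$$

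Moreover,

$$|E\Phi_A(Z_A^+)-E\Phi_A(Z_A^-)|\le2\|\Phi_A\|_\infty\, d_{TV}(Z^+_A,Z^-_A).$$

Taking expectations in (2) and multiplying by $\lambda_J$, we obtain

$$c\,N^d\,\frac{n^{d-1}|D(n)|}{\sqrt J}\le\sum_{A\subseteq\Lambda_N}\|\Phi_A\|_\infty\min\{\lambda_J,\ |A|^2/\lambda_J\}.\tag{8}$$

Since $\lambda_{J+1}\ge2\lambda_J$,

$$\sum_J\min\{\lambda_J,|A|^2/\lambda_J\}=\sum_{\lambda_J\le|A|}\lambda_J+\sum_{\lambda_J>|A|}|A|^2/\lambda_J\le4|A|.$$

Summing (8) over $J$ and taking the infimum over the representations proves (7). □

*Proof of Theorems 1 and 2:* For $g(a)=\gamma a^{-\alpha}$,

$$n^\alpha D(n)\to\gamma\,20^{-\alpha}\,(1-2\cdot2^{-\alpha}+3^{-\alpha}),$$

and the limit is nonzero because $a^{-\alpha}$ is strictly convex. For large $J$ the terms in (7) are thus of order $4^{J(d-1-\alpha)}/\sqrt J$. If $\alpha=d-1$, their sum is of order $\sqrt{\log N}$. If $\alpha<d-1$, the last term is of order $N^{d-1-\alpha}/\sqrt{\log N}$. Together with section 3 this proves Theorem 2.

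In both cases $\kappa_N\to\infty$, so Lemma 1 excludes (ii) in Theorem 1. This is the remaining implication (ii)⇒(iii). □

The same estimates apply to the Markov random fields used by Waagepetersen (n.d., section 5) to approximate the penalized Ising model.

**Corollary** *Let $d=2$, fix $\beta$ and $\gamma\neq0$, and let $g(a)=1(a<\delta)\,\gamma/a$. For large $\delta$, the infimum of the norms of the translation invariant potentials for (1) lies between $c_1\sqrt{\log\delta}$ and $c_2\log\delta$, where $c_1,c_2>0$ do not depend on $\delta$.*

*Proof:* The upper bound is Proposition 1. For the lower bound, use Lemma 1 and Proposition 2 with $N\ge\delta$. Keep only the terms of (7) with $64\cdot4^J<\delta$, which are not affected by the truncation. □

## 6 Discussion

As $\delta\to\infty$, the conditional probabilities of the Markov approximations on any fixed $\Lambda$ converge uniformly to those of the penalized Ising model. Their invariant potentials, however they are chosen, leave every bounded set. A small value of $\gamma$ is therefore not a small perturbation of the Ising model in the usual norm, and theorems which assume an invariant summable potential cannot be quoted for the model. Arguments which work directly with (1), such as Waagepetersen's Peierls argument, are unaffected.

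A factor $\sqrt{\log N}$ separates the two bounds in Theorem 2. It comes from the width $L$ of the bands, and it is not shown here that it can be removed. The gap does not matter for power law penalties, but a penalty such as $a^{1-d}/\log(a+1)$ is decided by neither Proposition 1 nor Proposition 2.

## A Appendix

This appendix contains the proof of Lemma 2. Put $m=d-1$. For $j=1,\dots,J$ let $v_j(t)=\lfloor2^jt/n\rfloor$, which divides $I_n$ into $2^j$ intervals of equal length. Let $\eta_{j,v}$, $0\le v<2^j$, be independent and uniform on $\{0,1,2,3\}^m$. Define

$$h_k(t)=\sum_{j=1}^k4^{J-j}\eta_{j,v_j(t)},\qquad h=h_J,\qquad\pi(t)=t+\sum_{j=1}^J4^{J-j+1}v_j(t).$$

Then $h(t)\in I_n^m$, the function $\pi$ is strictly increasing, and $\pi(t)<n+4n\sum_j2^{-j}<5n$. When $v_j$ increases, the $j$th term of $h$ changes by at most $3\cdot4^{J-j}$ in each coordinate, while the $j$th term of $\pi$ increases by $4^{J-j+1}$. This proves (3).

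Let $\rho=|B|/n^d$. In proving (4) we may assume $0<\rho\le1/4$. Put

$$F(y)=n^{-1}\#\{t:(t,h(t)+y)\in B\},$$

and for $0\le j\le J$ let $F_j(y)$ be its conditional mean given the variables $\eta_{l,v}$ with $l\le j$. With $q_j=4^{J-j}$, the remainder $h(t)-h_j(t)$ is uniform on $\{0,\dots,q_j-1\}^m$. Hence

$$F_j(y)=\frac1{n\,q_j^m}\sum_{t\in I_n}\#\big\{z\in\{0,\dots,q_j-1\}^m:(t,h_j(t)+y+z)\in B\big\}.$$

This formula shows that

$$F_j(y)\le4^{jm}\rho,\qquad|F_j(y)-F_j(y')|\le\|y-y'\|_1/q_j.\tag{9}$$

Let $j\ge1$ and condition on the $\eta_{l,v}$ with $l<j$. Grouping the terms by the value of $v_j(t)$ exhibits $F_j(y)$ as an average of $2^j$ independent variables in $[0,1]$. The mean of this average is $F_{j-1}(y)$. With $\epsilon_j=1/(16j^2)$, the inequality of Hoeffding (1963) gives

$$P\big(F_j(y)>F_{j-1}(y)+\epsilon_j\big)\le\exp(-2^{j+1}\epsilon_j^2).$$

Let $\Gamma_j$ consist of the points of $I_n^m$ whose coordinates are multiples of $\lceil\epsilon_jq_j/m\rceil$. Every point of $I_n^m$ is within $\ell^1$-distance $\epsilon_jq_j$ of $\Gamma_j$, and $|\Gamma_j|\le(1+m4^j/\epsilon_j)^m$.

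Let $E_j$ be the event that $F_j(y)>F_{j-1}(y)+\epsilon_j$ for some $y\in\Gamma_j$. Then

$$P(E_j)\le(1+m4^j/\epsilon_j)^m\exp(-2^{j+1}\epsilon_j^2)\le C\,4^{-2jm},$$

where $C$ depends on neither $j$ nor $J$. Outside $E_j$, the second part of (9) yields

$$\max_{y\in I_n^m}F_j(y)\le\max_{y\in I_n^m}F_{j-1}(y)+2\epsilon_j.\tag{10}$$

Let $k\ge0$ be the largest integer with $4^{km}\rho\le1/4$. If $k\ge J$, then $F=F_J\le1/4$ by (9), and the event in (4) is empty.

Otherwise $F_k\le1/4$. Since $\sum_j2\epsilon_j<1/4$, it follows from (10) that $F\le1/2$ on $I_n^m$ unless one of $E_{k+1},\dots,E_J$ occurs. The probability of this is at most $C4^{-2km}$. By the maximality of $k$ we have $4^{-km}<4^{m+1}\rho$, and (4) follows. □

## References

Barbieri, S., Gómez, R., Marcus, B., Meyerovitch, T. & Taati, S. (2021), 'Gibbsian representations of continuous specifications: the theorems of Kozlov and Sullivan revisited', *Comm. Math. Phys.* **382**, 1111–1164.

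Berman, P., Murzabulatov, M., Raskhodnikova, S. & Ristache, D.-F. (2023), 'Testing connectedness of images', arXiv:2312.03681.

Bogdanov, A., Ishai, Y., Viola, E. & Williamson, C. (2016), 'Bounded indistinguishability and the complexity of recovering secrets', in *Advances in Cryptology, CRYPTO 2016*, Springer.

Davie, A. M. (2007), 'Uniqueness of solutions of stochastic differential equations', *Int. Math. Res. Not.* **2007**, rnm124.

van Enter, A. C. D., Fernández, R. & Sokal, A. D. (1993), 'Regularity properties and pathologies of position-space renormalization-group transformations: scope and limitations of Gibbsian theory', *J. Stat. Phys.* **72**, 879–1167.

Georgii, H.-O. (1988), *Gibbs Measures and Phase Transitions*, Walter de Gruyter, Berlin.

Häggström, O. (2003), 'Is the fuzzy Potts model Gibbsian?', *Ann. Inst. H. Poincaré Probab. Statist.* **39**, 891–917.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *J. Amer. Statist. Assoc.* **58**, 13–30.

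Kozlov, O. K. (1974), 'Gibbs description of a system of random variables', *Problems Inform. Transmission* **10**, 258–265.

Møller, J. & Waagepetersen, R. (1998), 'Markov connected component fields', *Adv. Appl. Prob.* **30**, 1–35.

Sullivan, W. G. (1973), 'Potentials for almost Markovian random fields', *Comm. Math. Phys.* **33**, 61–74.

Waagepetersen, R. (n.d.), 'Phase transition and simulation for a penalized Ising model with applications in image analysis', manuscript.
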